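\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\unc}{unc}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}

\title{Nonconvex Dual Regularized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sonthalia and Gilbert showed that regularizing the Kantorovich potentials by co-finite Bregman functions is dual to an unbalanced transport problem. We extend this duality to nonconvex regularizers by letting the transport plan depend on the price. For all submodular regularizers, and so for all separable ones, there is no duality gap and an optimal plan exists. No convexity, continuity, growth condition or constraint qualification is needed. Mass creation and destruction can be controlled at every site and every price. Exact sparsity is lost, but with $m$ sources and $n$ targets, $k(m+n)$ routes leave a relative gap of $O(1/k)$, and this rate is sharp. We also prove the duality on Polish spaces with lower semicontinuous costs, and we give a converse.
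\end{abstract}

\section{Introduction}

The potentials of an optimal transport problem are prices, one for collecting goods at each source and one for delivering them at each target. Penalizing these prices relaxes the conservation of mass. Many natural penalties are not convex. Prices may have to be integers, every nonzero price may carry a fixed fee, or the penalty may level off. Convex duality sees only the convex envelope of such a penalty and can return the wrong value. This paper gives a transport problem that returns the right one.

\subsection{Background}

Dual regularized optimal transport (DROT) was introduced in \cite{SG}. We state it for arbitrary regularizers.

\begin{prob}\label{prob:drot}
Let $a\in\R^m_+$, $b\in\R^n_+$, $C\in\R^{m\times n}$ and $\gamma>0$. Let $\phi:\R^m\to(-\infty,\infty]$ and $\psi:\R^n\to(-\infty,\infty]$, and put
\[
F(f)=\langle a,f\rangle-\phi(f)/\gamma,\qquad G(g)=\langle b,g\rangle-\psi(g)/\gamma .
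\]
A pair $(f,g)\in\dom\phi\times\dom\psi$ is \emph{feasible} if $f_i+g_j\le C_{ij}$ for all $i,j$. Find the supremum $D$ of $F(f)+G(g)$ over feasible pairs.
\end{prob}

Theorem 1 of \cite{SG} identifies $D$ with an unbalanced transport cost when $\phi,\psi$ are co-finite Bregman functions. It also links one-sided growth of the regularizers to the creation or destruction of mass. The quadratic case appears in \cite{BSR}. Much more general duality theorems are known for unbalanced and nonlinear transport \cite{LMS,CPSV,PP,SS}. In all of them the problem for the potentials is concave.

Our substitute for convexity is submodularity. L\'eger and Sylvestre \cite{LS} use it in optimal transport to prove comparison principles, but the work closest to ours lies elsewhere. Frank \cite{Frank} separated a submodular set function from a supermodular one by a modular function, and there are infinite versions with finitely additive separators \cite{Kindler,Lovasz}. Adding a level variable to obtain an exact convex problem is a known technique in imaging \cite{Ishikawa,PCBC}. Ruozzi \cite{Ruozzi} proved that a relaxation to measures is exact for graphical models with convex terms and for those with submodular terms. Bach \cite{Bach} developed this relaxation and its dual for continuous submodular functions on products of compact sets; see also \cite{BLMMC} for function-valued multipliers.

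For continuous regularizers on a compact box, the mere absence of a gap in our Theorem~\ref{thm:dual} can be obtained by these methods. Our contribution is in the statements listed next.

\subsubsection*{Our Contribution.}
We replace the plan $P$ by a plan $P(s)$ that depends on the price $s$, and we prove the following.
\begin{enumerate}
\item For arbitrary submodular regularizers the new dual is exact and attained whenever $D$ is finite. We determine the least total size of an optimal plan. For real-valued regularizers, monotonicity in a coordinate gives a one-sided marginal constraint at every price, and one optimal plan satisfies all these constraints together (Theorem~\ref{thm:dual}).
\item The worst-case relative gap of the best plan with $k(m+n)$ routes lies between $1/(16k)$ and $2/k$. An optimal plan may need all $mn$ routes (Theorem~\ref{thm:sparse}).
\item The duality holds on Polish spaces, for lower semicontinuous costs and nonconvex, nonlocal regularizers, with a countably additive optimal plan (Theorem~\ref{thm:polish}).
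\item For regularizers formed by repeating continuous coercive blocks, exact duality cannot be extended beyond the convex and the submodular cases (Theorem~\ref{thm:converse}).
\end{enumerate}

\section{Preliminaries}

\subsection{Definitions}

We write $\dom\phi=\{\phi<\infty\}$, $\phi^*$ for the convex conjugate, $\one$ for a vector of ones and $1[\,\cdot\,]$ for an indicator. A pair $(i,j)$ is a \emph{route}. With $\wedge,\vee$ denoting pointwise minimum and maximum, $\phi$ is \emph{submodular} if
\[
\phi(f\wedge f')+\phi(f\vee f')\le\phi(f)+\phi(f')\qquad\text{for all }f,f'.
\]
Every separable function $\sum_i\phi_i(f_i)$ is submodular. A $C^2$ function is submodular if and only if its off-diagonal second derivatives are nonpositive \cite{Topkis}.

We assume throughout that $D$ is finite, so in particular a feasible pair exists. The amount lost to the constraints is
\[
\Delta=\sup F+\sup G-D\in[0,\infty].
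\]

\subsection{Background Problem Formulations}

The duality formula of \cite{SG} reads
\begin{equation}\label{eq:old}
D=\min_{P\ge0}\ \langle C,P\rangle+\frac{\phi^*(\gamma(a-P\one))}{\gamma}+\frac{\psi^*(\gamma(b-P^T\one))}{\gamma}.
\end{equation}
By Lagrange duality it holds whenever $\phi,\psi$ are convex and some feasible pair satisfies all constraints strictly. Replacing a minimizer by an optimal vertex of the transport polytope with the same marginals shows that $m+n-1$ routes suffice. Since $\phi^*$ depends only on the closed convex envelope of $\phi$, formula \eqref{eq:old} cannot hold for general nonconvex regularizers.

\subsection{Price-dependent transport}

\begin{defn}
A \emph{schedule} is an array $H$ of nondecreasing functions $H_{ij}:\R\to[-\infty,\infty]$ such that $H_{ij}(f_i)>-\infty$ for $f\in\dom\phi$ and $H_{ij}(C_{ij}-g_j)<\infty$ for $g\in\dom\psi$. It \emph{uses} the route $(i,j)$ if $H_{ij}$ is not constant. Its \emph{size} is $|H|=\sum_{ij}(\sup H_{ij}-\inf H_{ij})$.
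\end{defn}

When the regularizers are real-valued, so is every schedule. The derivative $P_{ij}(s)=H_{ij}'(s)$ is the mass sent along $(i,j)$ when collection is priced at $s$ and delivery at $C_{ij}-s$.

\begin{prob}\label{prob:dual}
Minimize over schedules
\[
J(H)=\sup_{f\in\dom\phi}\Big\{F(f)-\sum_{ij}H_{ij}(f_i)\Big\}+\sup_{g\in\dom\psi}\Big\{G(g)+\sum_{ij}H_{ij}(C_{ij}-g_j)\Big\}.
\]
\end{prob}

This problem is convex for any regularizers. For $H_{ij}(s)=P_{ij}s$ its objective is exactly that of \eqref{eq:old}. Weak duality $J(H)\ge D$ follows from
\begin{equation}\label{eq:weak}
J(H)\ge F(f)+G(g)+\sum_{ij}\big(H_{ij}(C_{ij}-g_j)-H_{ij}(f_i)\big),
\end{equation}
because at a feasible pair every term of the sum is finite and nonnegative.

\section{Theoretical analysis}

We first state the duality theorem and the properties of optimal schedules. We then turn to general spaces, to examples, and to the converse. The proofs are collected in the Appendix.

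\subsection{Solution properties}

\begin{thm}\label{thm:dual}
Let $\phi,\psi$ be submodular and let $D$ be finite. There is a schedule $H$ with all of the following properties.
\begin{enumerate}
\item $J(H)=D$. Thus $D=\min J$.
\item If $\Delta<\infty$, then $|H|=\Delta$, and no optimal schedule has smaller size.
\item Suppose that $\phi,\psi$ are real-valued. Then for all $s<t$,
\begin{align*}
\sum_j\big(H_{ij}(t)-H_{ij}(s)\big)&\le a_i(t-s)&&\text{if $\phi$ is nondecreasing in $f_i$,}\\
\sum_i\big(H_{ij}(C_{ij}-s)-H_{ij}(C_{ij}-t)\big)&\le b_j(t-s)&&\text{if $\psi$ is nondecreasing in $g_j$.}
\end{align*}
The reverse inequality holds for each coordinate in which the regularizer is nonincreasing.
\end{enumerate}
\end{thm}

Part 3 controls mass site by site. If $\phi$ is nondecreasing in $f_i$, then row $i$ of $H$ is Lipschitz, even when $\phi$ is discontinuous, and $\sum_jP_{ij}(s)\le a_i$ for almost every $s$. So site $i$ creates no mass at any price. In the same way, a nonincreasing coordinate destroys none.

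An ordinary transport plan is recovered by differentiating at the optimal prices.

\begin{cor}\label{cor:plan}
Let $\phi,\psi$ be real-valued and differentiable at an optimal pair $(f,g)$, and let $J(H)=D$. The quotients $(H_{ij}(f_i+\delta)-H_{ij}(f_i))/\delta$ stay bounded as $\delta\downarrow0$. Each limit point $P$ vanishes where $f_i+g_j<C_{ij}$ and satisfies
\[
P\one=a-\nabla\phi(f)/\gamma,\qquad P^T\one=b-\nabla\psi(g)/\gamma .
\]
In particular, $P$ is an optimal transport plan between these marginals.
\end{cor}

The plan $P$ certifies only stationarity. The rest of the schedule certifies global optimality, and this can take many more routes. The zero schedule has gap $J(0)-D=\Delta$, so we measure gaps relative to $\Delta$.

\begin{thm}\label{thm:sparse}
Let $k\ge1$ be an integer.
\begin{enumerate}
\item If $\phi,\psi$ are submodular and $\Delta<\infty$, some schedule using at most $k(m+n)$ routes has $J(H)\le D+2\Delta/k$.
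\item There is an instance with $0<\Delta<\infty$ in which every schedule using at most $k(m+n)$ routes has $J(H)\ge D+\Delta/(16k)$.
\item For all $m,n$ there is an instance in which every optimal schedule uses all $mn$ routes.
\end{enumerate}
In parts 2 and 3 the regularizers are separable, Lipschitz and nondecreasing.
\end{thm}

By \eqref{eq:weak}, part 1 also shows that all but $k(m+n)$ of the constraints of Problem~\ref{prob:drot} can be deleted while changing its value by at most $2\Delta/k$.

\subsection{General spaces}

Let $X,Y$ be Polish spaces with finite Borel measures $\mu,\nu$, and let $c:X\times Y\to[0,\infty]$ be lower semicontinuous. The regularizers are now maps $\phi:C_b(X)\to(-\infty,\infty]$ and $\psi:C_b(Y)\to(-\infty,\infty]$. Put $F(f)=\int f\,d\mu-\phi(f)/\gamma$ and $G(g)=\int g\,d\nu-\psi(g)/\gamma$. Define $D$ and $\Delta$ as before, with the constraint $f(x)+g(y)\le c(x,y)$.

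\begin{defn}
The regularizer $\phi$ is \emph{regular} if every $f\in\dom\phi$ satisfies the following two conditions.
\begin{itemize}
\item[(R1)] We have $f-\delta\in\dom\phi$ for all constants $\delta>0$, and $\phi(f-\delta)\to\phi(f)$ as $\delta\downarrow0$.
\item[(R2)] For all $R,\varepsilon>0$ there is a compact $K\subset X$ such that, for each closed $Z$ disjoint from $K$, some $f'\le f$ has $f'\le-R$ on $Z$ and $F(f')\ge F(f)-\varepsilon$.
\end{itemize}
Regularity of $\psi$ is defined in the same way.
\end{defn}

Condition (R2) is a tightness condition, and it is automatic when $X$ is compact. Set
\[
\Omega=\{(x,y,s,t)\in X\times Y\times\R^2:\ s+t\ge c(x,y)\},\qquad \sigma_{f,g}=1[t>g(y)]-1[s<f(x)].
\]
A \emph{lifted plan} is a nonnegative Borel measure $\Pi$ on $\Omega$ that is finite on each set $\{s,t\ge-R\}$. The function $\sigma_{f,g}$ vanishes outside this set once $R\ge\|f\|_\infty,\|g\|_\infty$, so it is integrable. For finite spaces and $\Pi$ carried by $\{s+t=c\}$, the distribution functions of $s$ on the routes form a schedule.

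\begin{thm}\label{thm:polish}
If $\phi,\psi$ are submodular and regular and $D$ is finite, then
\[
D=\min_{\Pi}\ \sup_{f\in\dom\phi,\ g\in\dom\psi}\Big\{F(f)+G(g)+\int\sigma_{f,g}\,d\Pi\Big\},
\]
where $\Pi$ ranges over lifted plans. If $\Delta<\infty$, some minimizer has total mass $\Delta$.
\end{thm}

As in Problem~\ref{prob:dual}, the supremum splits into one over $f$ and one over $g$, since $\sigma_{f,g}=\sigma_{f,0}+\sigma_{0,g}-\sigma_{0,0}$.

\subsection{Example regularizers}

\subsubsection*{Double well.}
Take $m=n=1$, $a=b=\gamma=1$, $C=0$, $\phi(s)=s^4-s^2$ and $\psi(t)=t^2$. Testing with $f=\pm1/\sqrt2$ and $g=0$ shows that every constant plan has $J\ge1/4$. Now let $H(s)=s+s^2$ for $s\ge-1/2$ and $H(s)=-1/4$ otherwise. Then $F(s)\le H(s)\le-G(-s)$, with equality at $s=0$. Hence $J(H)=D=0$. The plan $P(s)=(1+2s)_+$ closes the gap left by \eqref{eq:old}.

\subsubsection*{Integer and sparse prices.}
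Theorem~\ref{thm:dual} applies to any separable regularizer, including the number of nonzero prices, a capped penalty, or the restriction of each price to an arbitrary set. One may add terms $\kappa(f_i-f_{i'})$ with $\kappa$ convex, such as graph total variation.

\subsubsection*{Exponential.}
The regularizer $\sum_ie^{f_i}$ is nondecreasing, so part 3 of Theorem~\ref{thm:dual} agrees with the observation in \cite{SG} that it destroys mass. The one-sided growth condition stated there is not enough by itself. With $m=n=1$, $a=b=\gamma=1$, $C=0$ and $\phi(s)=\psi(s)=e^s-2s$, the optimum is $f=g=0$ and the plan is $P=2>a$. This is why we assume monotonicity.

\subsubsection*{Integral and nonlocal energies.}
Let $\rho,\varrho$ be finite Borel measures on $X$ and $X^2$, and let $\kappa:\R\to\R$ be convex. Let $W(x,s)$ be Borel in $x$ and continuous in $s$, with $\sup_{|s|\le R}|W(\cdot,s)|\in L^1(\rho)$ for each $R$. Then
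\[
\phi(f)=\int W(x,f(x))\,d\rho+\int\kappa(f(x)-f(x'))\,d\varrho
\]
is submodular, with no convexity required of $W$. Dominated convergence gives (R1). For (R2), let $K$ carry nearly all of $\mu$, $\rho$ and the marginals of $\varrho$. Then take $f'=f-(R+\|f\|_\infty)\chi$, where $\chi:X\to[0,1]$ is continuous, $0$ on $K$ and $1$ on $Z$. On a compact Riemannian manifold one may also restrict to Lipschitz functions and add $\int|\nabla f|^2$.

\subsection{Limits of duality}

Fix continuous functions $\phi_0:\R^p\to\R$ and $\psi_0:\R^q\to\R$ that tend to $+\infty$ at infinity. An instance is \emph{built from} $(\phi_0,\psi_0)$ if $\phi$ is a sum of copies of $\phi_0$ over a partition of the coordinates into blocks, $\psi$ is such a sum of copies of $\psi_0$, the vectors $a,b$ are probability vectors, and $C\ge0$. The value of such an instance is always finite.

\begin{thm}\label{thm:converse}
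We have $D=\inf J$ for every instance built from $(\phi_0,\psi_0)$ if and only if $\phi_0,\psi_0$ are both convex or both submodular. For every other fixed pair, it is NP-hard to decide whether such an instance with rational data has value at least a given rational number.
\end{thm}

The proof encodes maximum cut. This follows the pattern of the results for valued constraint problems on finite domains \cite{TZ} and with piecewise linear homogeneous costs \cite{BMV}. Here the blocks share no variables, so the whole encoding has to pass through the marginals and the cost matrix.

\section{Appendix}

\subsection{Proofs}

We use two classical tools: a discrete form of Lorentz's rearrangement inequality \cite{Lorentz}, and a form of the Mazur--Orlicz theorem. Arguments of this type are used for set functions in \cite{Kindler}.

\begin{lem}\label{lem:sort}
Let $\phi$ be submodular and $f^1,\dots,f^N\in\dom\phi$. Sorting the $N$ values at each point produces functions in $\dom\phi$ and does not decrease $\sum_kF(f^k)$.
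\end{lem}

\begin{proof}
Bubble sort is a fixed sequence of steps $(f,f')\mapsto(f\vee f',f\wedge f')$. Each step preserves $f+f'$ and does not increase $\phi(f)+\phi(f')$.
\end{proof}

\begin{lem}\label{lem:hb}
Let $V$ be a vector space of real functions, and let $(v_\alpha,r_\alpha)$ be a family in $V\times\R$. Suppose that each $v_\alpha$ takes finitely many values, all integers, and that every element of $V$ is a finite nonnegative combination of the $v_\alpha$. Suppose also that $\sum_kr_{\alpha_k}\ge0$ for every finite list, with repetitions allowed, such that $\sum_kv_{\alpha_k}=0$. Then some linear $\Lambda:V\to\R$ satisfies $\Lambda(v_\alpha)\le r_\alpha$ for all $\alpha$.
\end{lem}

\begin{proof}
For a finite set of indices, the cone $\{\lambda\ge0:\sum\lambda_\alpha v_\alpha=0\}$ is defined by finitely many integer equations. Its rational points are therefore dense, and $\sum\lambda_\alpha r_\alpha\ge0$ on the whole cone. Put
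\[
\pi(v)=\inf\Big\{\sum\lambda_\alpha r_\alpha:\ \lambda\ge0\text{ finitely supported},\ \sum\lambda_\alpha v_\alpha=v\Big\}.
\]
A representation of $v$ bounds $\pi(v)$ above, and a representation of $-v$ bounds it below. So $\pi$ is finite and sublinear, and the Hahn--Banach theorem gives a linear $\Lambda\le\pi$.
\end{proof}

\medskip\noindent\textbf{Theorem \ref{thm:dual}} (duality, size and mass control).

\begin{proof}
Fix a feasible pair $(f^0,g^0)$. If $\Delta<\infty$, let $I_{ij}=\R$. Otherwise let
\[
I_{ij}=\{s:\ f_i\le s\le C_{ij}-g_j\text{ for some }f\in\dom\phi,\ g\in\dom\psi\}.
\]
This is a nonempty interval, and it equals $\R$ when the regularizers are real-valued. Let $\mathcal F$ be the set of $f\in\dom\phi$ with $f_i\in I_{ij}$ for all $i,j$. Let $\mathcal G$ be the set of $g\in\dom\psi$ with $C_{ij}-g_j\in I_{ij}$ for all $i,j$. Every feasible pair lies in $\mathcal F\times\mathcal G$.

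For $s<t$ in $I_{ij}$, let $E_{ij}^{s,t}$ be the array of functions with $1_{[s,t)}$ in position $(i,j)$ and $0$ elsewhere. Let $V$ be the span of these arrays. For $(f,g)\in\mathcal F\times\mathcal G$, it contains
\[
\sigma(f,g)_{ij}(s)=1[s<C_{ij}-g_j]-1[s<f_i].
\]
We seek a linear functional $\Lambda$ on $V$ satisfying four families of inequalities.
\begin{itemize}
\item[(a)] $\Lambda(\sigma(f,g))\le D-F(f)-G(g)$ for $(f,g)\in\mathcal F\times\mathcal G$.
\item[(b)] $\Lambda(-v)\le0$ for nonnegative integer-valued $v\in V$.
\item[(c)] If $\Delta<\infty$: $\Lambda(v)\le\Delta$ for $\{0,1\}$-valued $v\in V$.
\item[(d)] If $\phi,\psi$ are real-valued: $\Lambda(v)\le a_i\int u$, where $v$ has $u$ in each entry of row $i$ and $0$ elsewhere. We allow $u=1_{[s,t)}$ if $\phi$ is nondecreasing in $f_i$, and $u=-1_{[s,t)}$ if it is nonincreasing. Likewise $\Lambda(v)\le b_j\int w$, where $v$ has entries $w(C_{ij}-\cdot)$ in column $j$ and $0$ elsewhere, and $w=\pm1_{(s,t]}$ with the same sign rule for $\psi$.
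\end{itemize}

\emph{Spanning.} The array $-E^{s,t}_{ij}$ occurs in (b). If $\Delta<\infty$, then $E^{s,t}_{ij}$ occurs in (c). Otherwise choose $f,g$ in the domains with $f_i\le s$ and $t\le C_{ij}-g_j$, and replace them by $f\wedge f^0$ and $g\wedge g^0$. By submodularity the new pair lies in the domains, so it is feasible. Thus $\sigma(f,g)\ge E^{s,t}_{ij}$, and $E^{s,t}_{ij}$ is the sum of an array from (a) and one from (b). The spanning hypothesis of Lemma~\ref{lem:hb} follows.

\emph{Relations.} Take a finite list of the arrays above with sum zero. Say it contains $N\ge0$ arrays $\sigma(f^k,g^k)$ from (a) and $\ell\ge0$ arrays from (c). Let $u_i$ and $w_j$ be the sums of its functions from (d) for row $i$ and column $j$. We must show
\begin{equation}\label{eq:goal}
\sum_{k=1}^N\big(F(f^k)+G(g^k)\big)\le ND+\ell\Delta+\sum_ia_i\int u_i+\sum_jb_j\int w_j ,
\end{equation}
where $\ell\Delta=0$ if $\ell=0$. Put $A_i(s)=\#\{k:s<f_i^k\}$ and $B_j(t)=\#\{k:t>g_j^k\}$. The relation implies
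\begin{equation}\label{eq:count}
(A_i-u_i)(s)\le(B_j+w_j)(C_{ij}-s)+\ell\qquad\text{for all }i,j,s.
\end{equation}
Sorting leaves $A_i$ and $B_j$ unchanged. By Lemma~\ref{lem:sort} we may therefore assume $f^1\ge\dots\ge f^N$ and $g^1\le\dots\le g^N$. For $1\le k\le N$ we then have $\{A_i\ge k\}=(-\infty,f^k_i)$ and $\{B_j\ge k\}=(g^k_j,\infty)$.

For every integer $k$ define
\[
d_i^k=\int\big(1[A_i\ge k]-1[A_i-u_i\ge k]\big),\qquad
e_j^k=\int\big(1[B_j+w_j\ge k]-1[B_j\ge k]\big).
\]
Only finitely many of these are nonzero, and $\sum_kd^k_i=\int u_i$ and $\sum_ke^k_j=\int w_j$. If $d_i^k>0$, then $u_i$ is positive somewhere, so $\phi$ is nondecreasing in $f_i$. If $d_i^k<0$, then $\phi$ is nonincreasing in $f_i$. The same holds for $e^k$ and $\psi$. Hence, for all $f,g$ and $\theta\ge0$,
\begin{equation}\label{eq:shift}
F(f-\theta d^k)\ge F(f)-\theta\langle a,d^k\rangle,\qquad G(g-\theta e^k)\ge G(g)-\theta\langle b,e^k\rangle .
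\end{equation}
By \eqref{eq:count},
\begin{equation}\label{eq:level}
1\big[(B_j+w_j)(C_{ij}-s)\ge k\big]-1\big[(A_i-u_i)(s)\ge k+\ell\big]\ge0 .
\end{equation}

For $1\le k\le N-\ell$, integrating \eqref{eq:level} over $s$ gives
\[
C_{ij}-g_j^k-f_i^{k+\ell}+e_j^k+d_i^{k+\ell}\ge0 .
\]
So $(f^{k+\ell}-d^{k+\ell},\,g^k-e^k)$ is feasible and has objective at most $D$. Pair the remaining $\min(N,\ell)$ shifted vectors on each side arbitrarily. Each such pair has objective at most $D+\Delta$. With \eqref{eq:shift} this yields
\begin{equation}\label{eq:inside}
\sum_{k=1}^N\big(F(f^k)+G(g^k)\big)\le ND+\ell\Delta+\sum_{k=1}^N\big(\langle a,d^k\rangle+\langle b,e^k\rangle\big).
\end{equation}

Now let $k\notin\{1,\dots,N\}$. We claim that the objective is bounded above along the ray $(f^0-\theta d^k,\,g^0-\theta e^k)$, $\theta\ge0$. If $\ell>0$, this holds because $\Delta<\infty$. If $\ell=0$, the indicators $1[A_i\ge k]$ and $1[B_j\ge k]$ equal the same constant. Integrating \eqref{eq:level} then gives $d_i^k+e_j^k\ge0$, so the ray is feasible. This proves the claim. By \eqref{eq:shift} it follows that $\langle a,d^k\rangle+\langle b,e^k\rangle\ge0$. Adding these terms to the right side of \eqref{eq:inside} proves \eqref{eq:goal}. Lemma~\ref{lem:hb} now provides $\Lambda$.

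\emph{The schedule.} Define $H_{ij}$ on $I_{ij}$, up to an additive constant, by $H_{ij}(t)-H_{ij}(s)=\Lambda(E^{s,t}_{ij})$. It is nondecreasing by (b). Extend it by $-\infty$ to the left of $I_{ij}$ and by $+\infty$ to the right. For $f\in\dom\phi$, the point $f_i$ never lies to the left of $I_{ij}$. For $g\in\dom\psi$, the point $C_{ij}-g_j$ never lies to its right. So $H$ is a schedule, and vectors outside $\mathcal F$ or $\mathcal G$ contribute $-\infty$ to the suprema in $J(H)$.

Now (a) says that $J(H)\le D$, which proves part 1. Family (d) is part 3, and (c) gives $|H|\le\Delta$. Finally, any schedule $H'$ of finite size has $J(H')\ge D+\Delta-|H'|$ by \eqref{eq:weak}. This completes part 2.
\end{proof}

\medskip\noindent\textbf{Corollary \ref{cor:plan}} (the plan at the optimal prices).

\begin{proof}
Since $J(H)=F(f)+G(g)$, inequality \eqref{eq:weak} shows that $f$ and $g$ attain the two suprema in $J(H)$, and that $H_{ij}$ is constant on $[f_i,C_{ij}-g_j]$. Call the quotients $Q_{ij}\ge0$. For small $\delta$ they vanish where $f_i+g_j<C_{ij}$.

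Raising $f_i$ by $\delta$ in the first supremum gives $\sum_jQ_{ij}\ge\partial_iF(f)+o(1)$. Lowering $g_j$ by $\delta$ in the second gives $\sum_iQ_{ij}\le\partial_jG(g)+o(1)$. In particular $Q$ is bounded. The pairs $(f+\theta\one,g-\theta\one)$ are feasible for all real $\theta$, so $\sum_i\partial_iF(f)=\sum_j\partial_jG(g)$. Both families of inequalities therefore become equalities in the limit. Optimality of $P$ is complementary slackness.
\end{proof}

\medskip\noindent\textbf{Theorem \ref{thm:sparse}} (the number of routes).

\begin{proof}
For part 1, take $H$ from Theorem~\ref{thm:dual} with $|H|=\Delta$. Adding constants does not change $J$, so assume $H_{ij}(-\infty)=0$. For $\lambda\in\R_+^{m\times n}$, consider the schedule $H^\lambda=(\lambda_{ij}H_{ij})$. Its value $J(H^\lambda)$ depends only on the $m+n$ nondecreasing functions
\[
s\mapsto\sum_j\lambda_{ij}H_{ij}(s),\qquad s\mapsto\sum_i\lambda_{ij}H_{ij}(C_{ij}+s).
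\]
Let $R^\lambda$ be one of them, let $R$ be the same function for $\lambda\equiv1$, and put $w=R(+\infty)$. If $w=0$, then $R^\lambda=R=0$. Otherwise we impose $k$ linear equations on $\lambda$, the first being $R^\lambda(+\infty)=w$.

For $1\le l<k$, the set $U_l=\{R\ge lw/k\}$ and its complement are nonempty rays. The quantities $\sup_{U_l^c}R^\lambda\le\inf_{U_l}R^\lambda$ are linear in $\lambda\ge0$, because all summands are nondecreasing. Choose a convex combination of the two that equals $lw/k$ at $\lambda\equiv1$, and require it to keep this value. Then $R^\lambda\ge lw/k$ on $U_l$ and $R^\lambda\le lw/k$ off $U_l$. Together the $k$ equations imply $|R^\lambda-R|\le w/k$ everywhere.

In total we have at most $k(m+n)$ equations, and $\lambda\equiv1$ solves them. A basic nonnegative solution $\lambda$ has at most $k(m+n)$ nonzero entries. The numbers $w$ sum to $2\Delta$ over all rows and columns, so $J(H^\lambda)\le D+2\Delta/k$.

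For the lower bounds we use induced matchings, as is done for matching sparsifiers in \cite{GKK}. Take a bipartite graph on the rows and columns whose edges are partitioned into matchings $M_1,\dots,M_L$. Assume each $M_r$ is \emph{induced}: no other edge joins two of its vertices. Put $C_{ij}=0$ on edges and $C_{ij}=1$ elsewhere. With $\eta_r(s)=\min\{1,(s-r+1)_+\}$, let
\[
F(f)=\sum_r\sum_{(i,j)\in M_r}\eta_r(f_i),\qquad G(g)=-\sum_r\sum_{(i,j)\in M_r}\eta_r(-g_j).
\]
Both functions are separable with slopes in $[0,1]$. They thus arise from $a=\one$, $b=\one$, $\gamma=1$ and separable, Lipschitz, nondecreasing regularizers. A feasible pair has $f_i\le-g_j$ on edges, so $D=0$, attained at $f=g=0$. Also $\Delta$ is the number of edges.

Suppose that a schedule $H$ uses no route of a set $O\subset M_r$. Let $f_i=r$ on the rows of $O$ and $f_i=r-1$ on the other rows. Let $-g_j=r-1$ on the columns of $M_r$ and $-g_j=r$ on the other columns. Since $M_r$ is induced, only the constraints in $O$ are violated. The terms of $F(f)+G(g)$ with index other than $r$ cancel, and those with index $r$ sum to $|O|$. Hence \eqref{eq:weak} gives $J(H)\ge|O|$.

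For part 3, partition the complete bipartite graph into single edges. For part 2, take the hypercube $\{0,1\}^d$ with $d=4k$, with the even vertices as rows and the odd ones as columns. Group the edges by the coordinate they flip and by the value of that coordinate at the even endpoint. This is a known partition into $2d$ induced matchings (see \cite{FHS}): an edge between a row and a column of one group must flip that group's coordinate. There are $\Delta=d2^{d-1}=2k(m+n)$ edges. A schedule with at most $k(m+n)$ routes omits at least half of them. It therefore omits at least $\Delta/(4d)=\Delta/(16k)$ edges of one matching.
\end{proof}

\medskip\noindent\textbf{Theorem \ref{thm:polish}} (Polish spaces).

\begin{proof}
If $(f,g)$ is feasible, then $\sigma_{f,g}\ge0$ on $\Omega$, because $s<f(x)$ implies $t\ge c(x,y)-s>g(y)$. So the supremum is at least $D$ for every $\Pi$. We construct a plan attaining $D$ on a compactification and then discard its part at infinity.

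Let $\hat X,\hat Y$ be the Stone--\v{C}ech compactifications, and extend bounded continuous functions to them. Being completely metrizable, $X$ and $Y$ are $G_\delta$ subsets of $\hat X$ and $\hat Y$. Extend $c$ to $\hat c$ by taking lower limits from $X\times Y$. Then $\hat c\ge0$ is lower semicontinuous and agrees with $c$ on $X\times Y$. The space
\[
\hat\Omega=\{(x,y,s,t)\in\hat X\times\hat Y\times(-\infty,\infty]^2:\ s+t\ge\hat c(x,y)\}
\]
is locally compact and contains $\Omega$ as a Borel set. The sets $\hat\Omega_R=\hat\Omega\cap\{s,t\ge-R\}$ are compact, and every compact set lies in one of them. Since $s+t\ge0$, the function $\sigma_{f,g}$ vanishes off $\hat\Omega_R$ when $R\ge\|f\|_\infty,\|g\|_\infty$.

\emph{A positive functional.} Let $V$ consist of the functions on $\hat\Omega$ that take finitely many values and vanish off some $\hat\Omega_R$. We apply Lemma~\ref{lem:hb} to families (a)--(c) from the proof of Theorem~\ref{thm:dual}, with (a) now stated for $\sigma_{f,g}$ and all $f,g$ in the domains. By (R1), the domains contain functions $f,g\le-R-1$. For these, $\sigma_{f,g}$ dominates the indicator of $\hat\Omega_R$. This gives the spanning hypothesis.

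A relation implies $\sum_{k=1}^N\sigma_{f^k,g^k}+\ell\ge0$, where $\ell$ counts its members from (c). Sort so that $f^1\ge\dots\ge f^N$ and $g^1\le\dots\le g^N$. Suppose that $f^{k+\ell}(x)+g^k(y)>c(x,y)$ for some $1\le k\le N-\ell$. At $t=g^k(y)$ and $s=c(x,y)-t$, the left side of the relation is at most $(k-1)-(k+\ell)+\ell<0$, a contradiction. So each pair $(f^{k+\ell},g^k)$ is feasible, and $\sum_k(F(f^k)+G(g^k))\le ND+\ell\Delta$. Hence $\Lambda$ exists.

\emph{A measure on $\hat\Omega$.} By uniform approximation, $\Lambda$ extends to a positive functional on the bounded functions that vanish off some $\hat\Omega_R$. The Riesz theorem represents it on $C_c(\hat\Omega)$ by a Radon measure $\hat\Pi$. Its mass is at most $\Delta$ by (c). For $0<\delta\le1$ put $\eta_\delta(r)=\min\{1,r_+/\delta\}$ and
\[
h_\delta=\eta_\delta(t-g(y))-\eta_\delta(f(x)-s).
\]
These functions are continuous, vanish off a common compact set, and converge pointwise to $\sigma_{f,g}$. Also $h_\delta\le\sigma_{f-\delta,g}$, so $\int h_\delta\,d\hat\Pi\le D-F(f-\delta)-G(g)$. By dominated convergence and (R1),
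\begin{equation}\label{eq:hat}
\int\sigma_{f,g}\,d\hat\Pi\le D-F(f)-G(g)\qquad\text{for all }f\in\dom\phi,\ g\in\dom\psi.
\end{equation}

\emph{Restriction to $\Omega$.} Fix $f,g$ in the domains, $R>\|f\|_\infty,\|g\|_\infty$ and $\varepsilon>0$. By inner regularity there is a compact $K_X\subset\hat X\setminus X$ such that the points of $\hat\Omega_R$ with $x\notin X\cup K_X$ have measure at most $\varepsilon$. Let $K\subset X$ be given by (R2). Choose a closed neighborhood of $K_X$ in $\hat X$ that misses $K$, and let $Z$ be its intersection with $X$. We obtain $f'\le f$ with $F(f')\ge F(f)-\varepsilon$. Since $X$ is dense, $f'\le-R$ on $K_X$. Construct $K_Y$ and $g'$ in the same way.

We have $\sigma_{f',g'}\ge\sigma_{f,g}$. Moreover $\sigma_{f',g'}$ is nonnegative off $\hat\Omega_R$ and wherever $s$ or $t$ is infinite. It is also nonnegative wherever $x\in K_X$ or $y\in K_Y$, because there $f'(x)+g'(y)\le0\le s+t$. Its integral over $\hat\Omega\setminus\Omega$ is thus at least $-2\varepsilon$. By \eqref{eq:hat},
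\[
\int_\Omega\sigma_{f,g}\,d\hat\Pi\le\int_{\hat\Omega}\sigma_{f',g'}\,d\hat\Pi+2\varepsilon\le D-F(f)-G(g)+4\varepsilon .
\]
So $\Pi=\hat\Pi|_\Omega$ is optimal. If $\Delta<\infty$, then $\Pi(\Omega)\le\Delta$, and the reverse inequality follows from $\sigma_{f,g}\ge-1$.
\end{proof}

\medskip
It remains to prove the converse. An \emph{atom} in the variables $y\in\R^d$ is a function $\phi_0(z+Uy)$ or $\psi_0(z-Uy)$. Here the \emph{offset} $z$ is a rational vector, and $U$ is a $0$--$1$ matrix with at most one $1$ in each row. A \emph{gadget} is a function
\[
E(y)=A(y)-\langle\lambda,y\rangle+\kappa,
\]
where $\lambda,\kappa$ are rational and $KA$ is a finite sum of atoms for some positive integer $K$. We set $\sgn0=1$.

\begin{lem}\label{lem:gadget}
Suppose that one of $\phi_0,\psi_0$ is not convex and that one of them is not submodular. For every $\varepsilon>0$ there are a gadget $E$ and a box $B=\prod_{v=1}^d[-r_v,r_v]$, with positive rational radii and $r_1=r_2$, such that:
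\begin{itemize}
\item[(i)] $E(y)\ge1[\sgn y_1=\sgn y_2]-\varepsilon$ on $B$;
\item[(ii)] for all signs $\theta_1,\theta_2$, some $y\in B$ with $y_1=\theta_1r_1$ and $y_2=\theta_2r_2$ has $E(y)\le1[\theta_1=\theta_2]+\varepsilon$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathcal K$ be the class of locally uniform limits of gadgets. In each dimension it is a convex cone containing the affine functions. It is stable under translations and under substitutions $y\mapsto Uy$. By Riemann sums, it contains the mollifications of $\phi_0$ and of $\psi_0(-\,\cdot\,)$. Let $\mathcal Q$ be the class of second-order Taylor terms at $0$ of its $C^2$ members. This class is also stable under sums, positive multiples and substitutions.

Convexity and submodularity are preserved by $y\mapsto-y$ and by pointwise limits. So some mollification is not convex, and some mollification is not submodular. It follows that $\mathcal Q$ contains a form $Q_1$ on some $\R^h$ that takes a negative value, and a form $Q_2(s,t)=\alpha s^2+2\beta st+\alpha't^2$ with $\beta>0$. Choose $h$ minimal, so that $Q_1(0,w)\ge0$ for all $w\in\R^{h-1}$.

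The function $u(t)=\min_{\|w\|_\infty\le1}Q_1(t,w)$ on $[-1,1]$ is continuous and even. It vanishes at $0$ and has a negative minimum $-u_0$. Let $\tau$ be its least positive minimizer. On $B_0=[-\tau,\tau]^2\times[-1,1]^{2h-2}$ consider
\[
Q(y_1,y_2,w,w')=\frac{Q_2(y_1,y_2)-Q_2(\tau,-\tau)}{4\beta\tau^2}+N\big(Q_1(y_1,w)+Q_1(y_2,w')+2u_0\big).
\]
At the four corners $(y_1,y_2)=(\pm\tau,\pm\tau)$, the first term equals $1[\sgn y_1=\sgn y_2]$, and the bracket vanishes for suitable $w,w'$. The bracket is nonnegative on $B_0$. It is bounded away from zero when $(y_1,y_2)$ stays away from the corners. So for large $N$, the function $Q$ satisfies (i) and (ii) on $B_0$ with error $\varepsilon/3$.

Choose a $C^2$ function $\chi\in\mathcal K$ with $\chi(y)=Q(y)-Q(0)+o(|y|^2)$. As $\delta\downarrow0$, we have $Q(0)+\delta^{-2}\chi(\delta y)\to Q(y)$ uniformly on $B_0$. Fix a small $\delta$ and approximate $Q(0)+\delta^{-2}\chi$ by a gadget, so that (i) and (ii) hold on $\delta B_0$ with error $2\varepsilon/3$. Finally, shrink the radii slightly to rational values, keeping the first two equal. This preserves (i), and by continuity it preserves (ii) with error $\varepsilon$.
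\end{proof}

\medskip\noindent\textbf{Theorem \ref{thm:converse}} (the converse).

\begin{proof}
The convex case is \eqref{eq:old}, and the submodular case is Theorem~\ref{thm:dual}. In every other case Lemma~\ref{lem:gadget} applies. Fix $\varepsilon>0$ and take its gadget. Subtracting constants, assume $\min\phi_0=\min\psi_0=0$.

Let $\Gamma$ be a graph with $e\ge1$ edges and no isolated vertices. Let $\unc(\Gamma)$ be the least number of edges left uncut by a bipartition. Place a copy of $E$ on each edge. Its first two variables belong to the endpoints, and the others are private to the edge. The sum is a function
\[
E_\Gamma(y)=A_\Gamma(y)-\langle\lambda^\Gamma,y\rangle+\kappa e
\]
of at most $de$ variables $y_v$, $v\ge1$, ranging over a box $B_\Gamma$ with radii $r_v$. By (i) and (ii), $|\min E_\Gamma-\unc(\Gamma)|\le\varepsilon e$.

\emph{Constants.} We make the following choices in order. None depends on $\Gamma$.
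\begin{enumerate}
\item Let $z^-$ and $z^+$ be minimizers of $\phi_0$ with least and greatest first coordinate. Let $Z$ be an integer that bounds the radii, the absolute values of the atoms' offsets, and $1+\|z^\pm\|_\infty$.
\item By repeating atoms, enlarge $K$ until $(d+1)\big(\phi_0((Z+x)\one)+\psi_0((Z-x)\one)\big)\le\varepsilon K$ for all $|x|\le Z$.
\item Put $L=\max_BA$. Choose $\eta\in(0,1)$ with this property: starting from any $y\in B$, moving the argument of $\phi_0$ or $\psi_0$ in each atom by at most $5\eta$ per coordinate changes $A$ by at most $\varepsilon$.
\item Let $\omega>0$ be the minimum of $\phi_0(z)$ over $z_1\notin(z_1^--\eta,z_1^++\eta)$. Take a positive integer $N_0\ge KL/\omega$. Take rational $\hat z^\pm$ within $\eta$ of $z^\pm$ such that $\phi_0(\hat z^\pm)\le\varepsilon K/(2N_0)$.
\item Take an integer $M_0>\|\lambda\|_1+L/\eta$.
\end{enumerate}

\emph{The instance.} Every row $i$ receives an offset $z_i$ and a label $v(i)$, which is the index of a variable or $0$. The same holds for columns. There are three kinds of blocks.
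\begin{itemize}
\item Each atom on each edge gives a block of the corresponding type, with that atom's offsets. A coordinate is labelled by the variable it contains, or by $0$ if it contains none.
\item Each label $v\ge0$ gives two \emph{hubs}, one $\phi_0$-block and one $\psi_0$-block, with all labels $v$ and all offsets $Z$. Let $i_v$ and $j_v$ be their first coordinates.
\item For each sign there are $N_0e$ \emph{anchors}. These are $\phi_0$-blocks with offset $\hat z^\pm$ and all labels $0$.
\end{itemize}
Let $T$ consist of the routes $(i,j_{v(i)})$ and $(i_{v(j)},j)$, for all rows $i$ and columns $j$. Put $C_{ij}=z_i+z_j$ on $T$. Put $C_{i_vj_0}=C_{i_0j_v}=2Z+r_v$ for $v\ge1$, and $C_{ij}=4Z$ elsewhere. Then $C\ge0$.

Write $x_v=f_{i_v}-Z$ and $M=M_0e$. Let $\gamma=K$, and define $a,b$ by
\[
\langle a,f\rangle+\langle b,g\rangle=M\sum_{(i,j)\in T}(f_i+g_j)+\sum_{v\ge1}\lambda^\Gamma_v(x_v-x_0).
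\]
These vectors are positive, since $M>\|\lambda^\Gamma\|_1$, and both sum to $M|T|$. Dividing them by this sum and multiplying $\gamma$ by it only rescales $D$ and $\inf J$, so we leave them unnormalized. With $s_{ij}=C_{ij}-f_i-g_j$ and $S=\sum_Ts_{ij}$, we have $F+G=c_0-W$, where $c_0=M\sum_TC_{ij}+\kappa e$ and
\[
W(f,g)=\frac{\phi(f)+\psi(g)}K+MS-\sum_{v\ge1}\lambda^\Gamma_v(x_v-x_0)+\kappa e .
\]

\emph{Its value.} For $y\in B_\Gamma$ set $y_0=0$, $f_i(y)=z_i+y_{v(i)}$ and $g_j(y)=z_j-y_{v(j)}$. This pair is feasible and has $S=0$. The hubs contribute at most $\varepsilon e$ to $W$, and so do the anchors. Hence $W(f(y),g(y))\le E_\Gamma(y)+2\varepsilon e$.

Conversely, let $(f,g)$ be feasible. For rows and columns with label $v$,
\[
f_i=z_i+x_v+s_{i_vj_v}-s_{ij_v},\qquad g_j=z_j-x_v-s_{i_vj}.
\]
So they lie within $S$ of $z_i+x_v$ and $z_j-x_v$. The constraints on $(i_v,j_0)$ and $(i_0,j_v)$ give $|x_v-x_0|\le r_v+S$. Choose $y\in B_\Gamma$ with $|y_v-(x_v-x_0)|\le S$ for all $v$. Then
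\[
W(f,g)-E_\Gamma(y)\ge\frac{\phi(f)+\psi(g)}K+\frac{Le}{\eta}S-A_\Gamma(y),\qquad A_\Gamma(y)\le Le .
\]
There are three cases.
\begin{itemize}
\item If $S>\eta$, the right side of the first inequality is nonnegative.
\item If $S\le\eta$ and $|x_0|>3\eta$, each anchor of the sign of $x_0$ has value at least $\omega$. The right side is again nonnegative.
\item Otherwise every coordinate of $(f,g)$ is within $5\eta$ of that of $(f(y),g(y))$. The right side is then at least $-\varepsilon e$.
\end{itemize}
We conclude that
\begin{equation}\label{eq:cut}
\unc(\Gamma)-2\varepsilon e\le c_0-D\le\unc(\Gamma)+3\varepsilon e .
\end{equation}

\emph{The gap.} Let $\Gamma$ be a triangle, so that $D\le c_0-1+6\varepsilon$. On each edge choose uniformly between two points from (ii), one for each pair of opposite signs. Every vertex variable is uniform on $\{\pm r_1\}$ in both of its edges, so every variable has a well-defined law. Let $\bar y\in B_\Gamma$ have independent coordinates with these laws.

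Form a random pair $(f,g)$ by evaluating each atom block at the point chosen for its edge, and all hubs and anchors at $\bar y$. Each single coordinate has the same law as in the feasible pair $(f(\bar y),g(\bar y))$. Therefore $\mathbb E\,H_{ij}(f_i)\le\mathbb E\,H_{ij}(C_{ij}-g_j)$ for every schedule $H$. For the same reason, the affine part of $W$ has the same mean as for that pair. Each edge gadget has mean at most $\varepsilon$, so $\mathbb E\,W\le3\varepsilon e=9\varepsilon$. Averaging \eqref{eq:weak} gives $J(H)\ge c_0-9\varepsilon$. Thus $\inf J-D\ge1-15\varepsilon$, which is positive for $\varepsilon<1/15$.

\emph{Hardness.} There is a constant $\rho>0$ such that, given $\Gamma$ and an integer $l$, it is NP-hard to distinguish $\unc(\Gamma)\le l$ from $\unc(\Gamma)\ge l+\rho e$ \cite{Hastad}. Fix $\varepsilon<\rho/10$. Our instance has $O(e)$ blocks. It is computed in polynomial time from $\Gamma$ and finitely many fixed rationals, without evaluating $\phi_0$ or $\psi_0$. Restoring the constants $\min\phi_0$ and $\min\psi_0$ shifts $D$ by an amount that fixed rational approximations of them determine to within $\varepsilon e$. By \eqref{eq:cut}, comparing $D$ with a rational threshold computable in polynomial time distinguishes the two cases.
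\end{proof}

\end{document}
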